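# Efficient Estimation of Linear Parameters under a Finite Variation Norm and an Arbitrary Ignorable Coarsening Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ independent copies of a $d$-dimensional bounded random variable are coarsened at random by an unknown mechanism. Suppose also that its density is cadlag, bounded away from zero, and of finite variation norm. For any linear parameter of this density we construct one estimator that is asymptotically efficient at every such data distribution at which the efficiency bound is finite. A finite bound is necessary for regular estimation even when the mechanism is known.

Nothing else is required of the mechanism or of the efficient influence curve: no smoothness, no positivity, and no rate at which they can be estimated. The dimension is fixed but arbitrary, the density may jump, and its variation norm need not be known. The result covers non-monotone missingness at random, multivariate right censoring and interval censoring.

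It follows from a general theorem for smooth, strictly convex losses and any norm whose unit ball has uniform entropy exponent below two. The guarantees are asymptotic at each fixed distribution, and the estimator is not computationally practical.

## 1 Introduction

We consider efficient estimation of a pathwise differentiable parameter in a large statistical model. Pathwise differentiability provides an efficiency bound, but in general no estimator attains it (Ritov and Bickel, 1990). In censored data models the efficient influence curve depends on a full-data parameter $Q$ and a coarsening mechanism $G$. Robins and Ritov (1997) showed that, without smoothness of $Q$, an estimator cannot afford to ignore $G$.

Van der Laan (2015) found a smoothness condition that works in every dimension. His targeted minimum loss based estimator is efficient when $Q$, $G$, their losses and the efficient influence curve are cadlag with finite supremum and variation norms, subject to conditions on a second order remainder. The conditions on $G$ and on the influence curve are restrictive. The influence curve often has no closed form, and it can be unbounded when complete observations are rare. His Discussion singles out the resulting need for truncation.

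We show that, for linear parameters under coarsening at random, the condition on $Q$ suffices by itself.

> If the full-data density has finite variation norm and is bounded away from zero, then one estimator, constructed without reference to $G$, is efficient for every $G$ under which the parameter is pathwise differentiable (Theorem 2).

The closest earlier result is that of Hirshberg and Wager (2021). They estimate linear functionals of a regression function in a Donsker class efficiently, with no smoothness condition on the Riesz representer. Mou et al. (2023) treat regression in a reproducing kernel Hilbert space without overlap. In regression, weights can be fitted to the covariates and then applied to the same observations, because the outcome noise remains conditionally centered. General coarsened data offer no such separation of design and noise.

For general losses, L. van der Laan et al. (2025) learn the debiasing direction from the Hessian of the risk, under a condition on the product of two estimation errors. The classical efficiency results for bivariate censoring (van der Laan, 1996) and interval censoring (Geskus and Groeneboom, 1999) are specific to those data structures and impose conditions on the censoring. For non-monotone missingness, Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) obtain convergence rates for the density, and Xu et al. (2025) study estimating functions under complete-case positivity. We know of no earlier result that gives efficiency under a finite variation norm for an unrestricted coarsening mechanism.

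### 1.1 Organization of the article

Section 2 formulates a general loss-based estimation problem. Section 3 shows how to learn one debiasing direction. Section 4 combines many such directions into an estimator, and Section 5 proves its asymptotic linearity. Section 6 derives the efficiency theorem for coarsened data and gives examples. Section 7 discusses limitations. The Appendix proves two empirical process lemmas.

### 1.2 General idea

A one-step estimator corrects an initial fit by its empirical score in an estimated least favorable direction. When $G$ is arbitrary, this direction can be estimated consistently, but at no particular rate. The bias that remains can be much larger than $n^{-1/2}$.

We treat this bias as a new target, learn a direction for it from fresh data, and repeat. A related residual recursion appears in Deshpande et al. (2018). The final fit is required to solve the score equations of all these directions approximately. Because the first direction converges arbitrarily slowly, the later steps cannot lose even a logarithmic factor. Two devices prevent such a loss.

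First, a direction that is small on the training sample may be large between the sample points. Averaging it over all half samples removes this effect up to a constant multiple of $n^{-1/2}$ times its norm (Lemma 1). This is subagging (Bühlmann and Yu, 2002). That aggregation can remove logarithms is known in classification (Larsen, 2023; Aden-Ali et al., 2024).

Second, the right direction depends on the curvature of the loss between the fit and the truth. We cover the possible curvatures by finer and finer nets, in norms weighted by the directions already chosen, and branch over the nets. This replaces the Taylor expansion by an exact identity, so that no second order remainder arises.

## 2 The estimation problem and definitions

Let $O_1,\ldots,O_n$ be independent with distribution $P_0$. We write $Pf=\int f\,dP$, and $\|\cdot\|_0$ for the norm of $L^2(P_0)$.

**Parameter space:** Let $\mathcal B$ be a linear space of measurable functions on a set $\mathcal X$, with a norm $\|\cdot\|$ that is at least the supremum norm. Our only smoothness assumption concerns its covering numbers.

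**(A1)** There are $A<\infty$ and a known $p\in(0,2)$ such that $\log N(\epsilon,\{h:\|h\|\le1\},L^2(\Lambda))\le A\epsilon^{-p}$ for all $\epsilon>0$ and all probability measures $\Lambda$ on $\mathcal X$.

The main case is $\mathcal X=[0,1]^d$ with the variation norm. A cadlag function of finite variation norm has the form $h(x)=\nu([0,x])$ for a finite signed measure $\nu$, and $\|h\|_v=|\nu|([0,1]^d)$. The unit ball is a VC-hull class, so (A1) holds with $p=2d/(d+1)$ (van der Vaart and Wellner, 1996, Corollary 2.6.12). Hölder norms of order $\beta>d/2$ also satisfy (A1), with $p=d/\beta$.

**Loss function:** For each $o$, let $\ell_o$ be a known probability measure on $\mathcal X$. We write $\ell h$ for the function $o\mapsto\int h\,d\ell_o$. The loss is $L(Q)(o)=\rho_o(\ell Q(o))$, where $\rho_o$ is a known, three times differentiable function on an open interval $I$. Its score in direction $h$ is
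$$S(Q,h)=\rho'(\ell Q)\,\ell h.$$

**(A2)** We have $\rho_o''>0$, and $|\rho_o'|$, $\rho_o''$, $1/\rho_o''$ and $|\rho_o'''|$ are bounded on compact subsets of $I$, uniformly in $o$. The true parameter $Q_0\in\mathcal B$ takes values in a compact subset of $I$ and satisfies $P_0S(Q_0,h)=0$ for all $h\in\mathcal B$.

Fix increasing, possibly empty intervals $I_M$, $M\ge1$, on which these four functions are at most $M$, and which eventually contain each compact subset of $I$. Let
$$\mathcal Q_M=\{Q\in\mathcal B:\|Q\|\le M,\ Q(\mathcal X)\subset I_M\}.$$
Then $Q_0\in\mathcal Q_{M_0}$ for some unknown $M_0$.

**Curvature:** Define $\omega(Q,Q')=\int_0^1\rho''(\ell Q'+u\,\ell(Q-Q'))\,du$. Then
$$S(Q,h)-S(Q',h)=\omega(Q,Q')\,\ell h\,\ell(Q-Q').\tag{1}$$
Let $\Omega_M=\{\omega(Q,Q'):Q,Q'\in\mathcal Q_M\}$. Its members take values in $[1/M,M]$, and for arguments in $\mathcal Q_M$,
$$|\omega(Q,Q')-\omega(Q_1,Q_1')|\le M|\ell(Q-Q_1)|+M|\ell(Q'-Q_1')|.\tag{2}$$
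We put $\omega_0=\rho''(\ell Q_0)$.

**Target parameter:** Let $m_o$ be known signed measures on $\mathcal X$ with uniformly bounded total variation, and write $mh$ for $o\mapsto\int h\,dm_o$. The target is $\psi_0=P_0\,mQ_0$.

**(A3)** (a) $|P_0\,mh|\le C\|\ell h\|_0$ for some $C<\infty$ and all $h\in\mathcal B$. (b) $\sup\{\operatorname{Var}_{P_0}(mh):\|h\|\le1,\ \|\ell h\|_0\le\delta\}\to0$ as $\delta\to0$.

Part (b) is automatic when $m_o$ does not depend on $o$. By part (a) and the Riesz theorem, there is an $\alpha_0$ in the $L^2(P_0)$-closure of $\{\ell h:h\in\mathcal B\}$ with
$$P_0\,mh=P_0[\omega_0\alpha_0\,\ell h]\quad\text{for all }h\in\mathcal B.\tag{3}$$
We define
$$D^*=mQ_0-\psi_0-\rho'(\ell Q_0)\,\alpha_0.$$
Note that $\alpha_0$ is only square integrable, and need not equal $\ell h$ for any $h$.

**Small functionals:** A linear functional $r$ on $\mathcal B$ is called *$(\epsilon,\tau)$-small* if
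$$|r(v)|\le\epsilon\|\ell v\|_0+\tau\|v\|\quad\text{for all }v\in\mathcal B.$$
When functionals are added, so are these pairs.

**Levels:** Let $\gamma=(2-p)/5$ and $K=\lceil(\log n)^2/4\rceil$. For $3\le k\le K$ define
$$\epsilon_k=e^{-\sqrt k},\quad\delta_k=\epsilon_k/k^3,\quad x_k=\lceil\epsilon_k^{-2+4\gamma}\rceil,\quad n_k=\lfloor n/(4k^2)\rfloor,$$
$$t_k=\epsilon_k^\gamma n^{-1/2},\quad R_k=\epsilon_k^2/t_k,\quad\kappa_k=R_k\sqrt{x_k/n_k},\quad\eta_k=1/\log(k+1).$$
Then $e^{-1}n^{-1/2}\le\epsilon_K\le n^{-1/2}$. We take $n$ so large that $n_k\ge12x_k$ for all $k\le K$. Substitution gives
$$\kappa_k\le Ck\epsilon_k^{1+\gamma},\qquad\epsilon_k\sqrt{x_k/n_k}\le Ck\epsilon_k^\gamma t_k,\qquad\epsilon_k^{-p}\le\epsilon_k^\gamma x_k.\tag{4}$$
The factor $\epsilon_k^\gamma$ tends to zero faster than any power of $1/k$.

**Conventions:** Constants $C$ do not depend on $n$ or $k$. "For large $k$" means for $k_0\le k\le K$, with $k_0$ independent of $n$. As is customary, we suppress measurability of suprema and selections.

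## 3 Learning a direction

### 3.1 Averaging over half samples

**Lemma 1** *Assume (A1), and consider $2q$ observations. For each subset $T$ of size $q$, let $h_T$ be the output of one fixed permutation invariant rule applied to $(O_i:i\in T)$, with $\|h_T\|\le R$. Let $P_T$ be the empirical measure of these observations, let $a^2=E\,P_T(\ell h_T)^2$, and let $\bar h$ be the average of all the $h_T$. Then*
$$(E\|\ell\bar h\|_0^2)^{1/2}\le a+CR/\sqrt q.$$

**Proof:** Fix $T\ne T'$, and let $U=T\cap T'$ and $j=|T\setminus U|$. Write $E_U$ for expectation given $(O_i:i\in U)$, and define $g(o)=E_U\,\ell h_T(o)$. Under this conditioning $h_T$ and $h_{T'}$ are independent and identically distributed. Hence
$$E_UP_0[\ell h_T\,\ell h_{T'}]=\|g\|_0^2=E_UP_0[g\,\ell h_T].$$
The function $g$ is independent of the observations in $T\setminus U$. Apply Lemma 3(i) of the Appendix to $\{g\,\ell v:\|v\|\le1\}$, and then the Cauchy–Schwarz inequality. This gives
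$$\|g\|_0^2\le E_UP_{T\setminus U}[g\,\ell h_T]+CR\|g\|_0/\sqrt j\le\|g\|_0\,(a_U+CR/\sqrt j),$$
where $a_U^2=E_UP_{T\setminus U}(\ell h_T)^2$. Exchangeability gives $Ea_U^2=a^2$. Therefore
$$E\,P_0[\ell h_T\,\ell h_{T'}]\le(a+CR/\sqrt{j+1})^2.$$
This also holds when $T=T'$ and $j=0$, because $|\ell h_T|\le R$.

Now average over independent uniform choices of $T$ and $T'$. The left side becomes $E\|\ell\bar h\|_0^2$. The variable $j$ is hypergeometric with mean $q/2$ and variance at most $q/4$, so $E(j+1)^{-1}\le8/q$ by Chebyshev's inequality. Minkowski's inequality completes the proof. □

### 3.2 The direction learner

The level $k$ learner takes a bounded linear functional $r$, a number $\tau\ge0$, and $n_k$ observations. For a probability measure $P$, put
$$F_P(h)=\tfrac12P(\ell h)^2-r(h)+(\tau+t_k)\|h\|.$$

1. Form $3x_k$ disjoint blocks of size $2q$, where $q=\lfloor n_k/(12x_k)\rfloor$. The remaining observations, at least $n_k/2$ of them, have empirical measure $P_{\rm val}$.
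2. For each half sample $T$ of a block, let $h_T$ minimize $F_{P_T}$ over $\|h\|\le R_k$ to within $\epsilon_k\kappa_k$, by a rule that depends on the sample only through $P_T$. Average within each block, obtaining $3x_k$ candidates $\bar h$.
3. Among the candidates with $P_{\rm val}(\ell\bar h)^2\le9\epsilon_k^2$, return one that minimizes $F_{P_{\rm val}}$. Return $0$ if there are none.

The output always satisfies $\|h\|\le R_k$.

**Lemma 2** *Assume (A1). For large $k$ and any fixed $(r,\tau)$, the following holds with probability at least $1-2e^{-2x_k}$. The output satisfies $\|\ell h\|_0\le4\epsilon_k$. If $r$ is $(\epsilon_k,\tau)$-small, then also $\|\ell h\|_0\le(1+1/k)\epsilon_k$, and*
$$v\mapsto r(v)-P_0[\ell h\,\ell v]\quad\text{is }(\epsilon_k/k,\ \tau+t_k)\text{-small}.$$

**Proof:** We drop the subscript $k$ from $\epsilon,t,x,R,\kappa$, and write $F=F_{P_0}$ and $\tau'=\tau+t$. By (4), $k^2\kappa/\epsilon\to0$ as $k\to\infty$.

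Bernstein's inequality and a union bound show that, with probability at least $1-e^{-2x}$, every candidate satisfies
$$|(P_{\rm val}-P_0)(\ell\bar h)^2|\le C(\kappa\|\ell\bar h\|_0+\kappa^2).\tag{5}$$
For large $k$, a retained candidate then has $\|\ell\bar h\|_0\le4\epsilon$. This proves the first claim. From now on, let $r$ be $(\epsilon,\tau)$-small.

*Near minimizers of $F$.* We claim that $F(h)\le\inf F+\zeta^2/2$ implies
$$\|\ell h\|_0\le\epsilon+\zeta,\qquad v\mapsto r(v)-P_0[\ell h\,\ell v]\text{ is }(\zeta,\tau')\text{-small}.\tag{6}$$
Suppose $b=\|\ell h\|_0>\epsilon$. Since $r(h)-\tau'\|h\|\le\epsilon b$, we have $F(h)-F(\epsilon h/b)\ge(b-\epsilon)^2/2$, which gives the first part. For $\theta>0$, comparing $F(h+\theta v)$ with $F(h)$ gives
$$\theta\{r(v)-P_0[\ell h\,\ell v]-\tau'\|v\|\}\le\tfrac12\zeta^2+\tfrac12\theta^2\|\ell v\|_0^2.$$
Optimizing over $\theta$, and doing the same for $-v$, gives the second part.

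*Each block is likely to produce a near minimizer.* We have $F(h)\ge-\epsilon^2/2+t\|h\|$ and $F(0)=0$. So the infimum of $F$ is unchanged by the restriction $\|h\|\le R$, and
$$E\,F_{P_T}(h_T)\le\inf F+\epsilon\kappa\le\epsilon\kappa.$$
Let $a$ be as in Lemma 1, and note that $R/\sqrt q\le5\kappa$. Convexity of the norm, smallness of $r$ and Lemma 1 give
$$a^2/2-\epsilon\kappa\le E\{r(\bar h)-\tau'\|\bar h\|\}\le\epsilon(a+C\kappa).$$
Thus $a\le3\epsilon$ for large $k$. Using convexity and Lemma 1 again,
$$E\,F(\bar h)\le E\,F_{P_T}(h_T)+\tfrac12\{(a+C\kappa)^2-a^2\}\le\inf F+C\epsilon\kappa.$$
By Markov's inequality, each candidate has $F(\bar h)\le\inf F+2C\epsilon\kappa$ with probability at least $1/2$. The probability that none does is at most $2^{-3x}\le e^{-2x}$.

*Selection.* For large $k$, such a candidate has $\|\ell\bar h\|_0\le2\epsilon$ by (6), so it is retained by (5). Another use of (5) shows that the output has $F(h)\le\inf F+C'\epsilon\kappa\le\inf F+\epsilon^2/(2k^2)$. Apply (6) with $\zeta=\epsilon/k$. □

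## 4 The one-step estimator

Take $n$ even, discarding an observation if necessary, and split the sample in halves. Let $P_2$ be the empirical measure of the first half. From the second half take the following disjoint subsamples:

- one of size $\lfloor n/4\rfloor$, with empirical measure $P_1$;
- for each $3\le k<K$, a training sample of size $n_k$ for the level $k$ learner;
- for each $3\le k<K$, another sample of size $n_k$, with empirical measure $P_k$.

### 4.1 The initial direction

For $j=1,2$, consider the constraints
$$Q\in\mathcal Q_M,\qquad\sup_{\|h\|\le1}|P_jS(Q,h)|\le Mn^{-1/2}.\tag{7}$$
They are feasible for large $M$. Let $\tilde Q_n$ satisfy (7) for $j=1$ with the least possible integer $M$. Let $h_2$ minimize
$$P_1[\tfrac12\rho''(\ell\tilde Q_n)(\ell h)^2-mh]\quad\text{over }\|h\|\le\log n,\tag{8}$$
to within $1/n$. Set $\eta_2=1$ and $\mathcal D_2=\{h_2\}$.

### 4.2 The library of directions

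A *chain at level $k$* consists of a starting level $s\in\{3,\ldots,k\}$ and directions $h_s,\ldots,h_{k-1}$. Let $J=\{2\}\cup\{s,\ldots,k-1\}$. The chain defines residual functionals, a distance between curvatures, and a tolerance:
$$r_k^\omega(v)=P_2\,mv-\sum_{j\in J}\eta_jP_j[\omega\,\ell h_j\,\ell v],$$
$$d_k(\omega,\omega')^2=\sum_{j\in J}P_j[(\omega-\omega')^2(\ell h_j)^2],\qquad\tau_k=t_s+3\sum_{j=s}^{k-1}t_j.$$

For $k=3,\ldots,K-1$ in turn, add the empty chain with $s=k$ to the chains at level $k$. Then treat each chain at level $k$ as follows.

1. Choose a smallest $\delta_k$-net of $\Omega_{\log k}$ for $d_k$, with its points in $\Omega_{\log k}$. If it has more than $\exp(x_k/k^2)$ points, drop the chain.
2. For each point $\omega$ of the net, run the level $k$ learner on $(r_k^\omega,\tau_k)$. Append its output $h_k$ to form a chain at level $k+1$.

Let $\mathcal D_k$ be the set of all outputs at level $k$. Since $x_j$ is increasing and $\sum_{j\ge3}j^{-2}<1/2$, the number of runs at level $k$ is at most
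$$ke^{x_k/2}.\tag{9}$$
The inputs at level $k$ are independent of the level $k$ training sample. For every $k\ge2$, the set $\mathcal D_k$ is independent of $P_k$.

### 4.3 The final fit

Let $M_n$ be the least integer $M\ge3$ for which some $Q$ satisfies (7) for $j=2$ together with
$$|P_kS(Q,h)|\le t_k\quad\text{for all }M\le k<K\text{ and }h\in\mathcal D_k.\tag{10}$$
Let $Q_n$ be such a $Q$, and define
$$\psi_n^{(1)}=P_2[mQ_n-S(Q_n,h_2)].$$
Exchanging the two halves gives $\psi_n^{(2)}$. Our estimator is $\psi_n=(\psi_n^{(1)}+\psi_n^{(2)})/2$. Let $\sigma_n^2$ be the empirical variance of $mQ_n-S(Q_n,h_2)$ under $P_2$, averaged in the same way.

## 5 Asymptotic linearity of the one-step estimator

**Theorem 1** *At every $P_0$ satisfying (A1), (A2) and (A3),*
$$\psi_n-\psi_0=\frac1n\sum_{i=1}^nD^*(O_i)+o_P(n^{-1/2}),\qquad\sigma_n^2\to P_0(D^*)^2\text{ in probability}.$$

**Proof:** For the first claim it suffices to show that $\psi_n^{(1)}-\psi_0=P_2D^*+o_P(n^{-1/2})$.

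**Step 1: Good events.** Let $\mathcal E_k$ be the event on which the following three statements hold. For $k=K$ only the third is required.

(a) The conclusions of Lemma 2 hold for every run at level $k$.

(b) Every $h\in\mathcal D_k$ satisfies $P_k(\ell h)^2\le1$ and $|P_kS(Q_0,h)|\le t_k$. Moreover,
$$|(P_k-P_0)[\omega\,\ell h\,\ell v]|\le t_k\|v\|\quad\text{for all }\omega\in\Omega_{\log(k+1)},\ v\in\mathcal B.$$

(c) Let $2\le j<k$, let $h\in\mathcal D_j$ have $\|\ell h\|_0\le k$, and let $\omega,\omega'\in\Omega_{\log k}$ satisfy $P_j[(\omega-\omega')^2(\ell h)^2]\le4\delta_{k-1}^2$. Then
$$v\mapsto P_j[(\omega-\omega')\,\ell h\,\ell v]\quad\text{is }(\epsilon_k/k^2,\ t_k/k)\text{-small}.$$

For (a), condition on the inputs and use Lemma 2.

For (b), condition on $\mathcal D_k$ and consider an $h$ with $\|\ell h\|_0\le4\epsilon_k$. The first two bounds follow from Bernstein's inequality, (A2) and (4). For the third, put $M=\log(k+1)$. Apply Lemma 3(ii) with envelope $M^2|\ell h|$, $b=MR_k$, $\delta=4M\epsilon_k$ and $x=x_k$. For large $k$, (4) verifies its conditions and shows that its bound $CM\epsilon_k\sqrt{x_k/n_k}$ is at most $t_k$.

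For (c), condition on $\mathcal D_j$. Apply Lemma 4 with $w=\ell h$, $M=\log k$, $\delta=2\delta_{k-1}\le C\epsilon_k/k^3$ and $x=x_k$. The sample size is at least $n_k$, and (4) again verifies the condition and gives the stated bounds.

Each application fails with probability at most $Ce^{-2x_k}$. By (9) there are at most $Ck^2e^{x_k/2}$ applications. Hence, for large $k$,
$$\Pr(\mathcal E_k^c)\le e^{-x_k}.\tag{11}$$
These bounds are summable and do not depend on $n$.

**Step 2: Consistency.** Lemma 3(i) gives $\sup_{\|h\|\le1}|P_jS(Q_0,h)|=O_P(n^{-1/2})$ for $j=1,2$. Together with (11), this shows that $Q_0$ satisfies (7) and (10) for some $M=O_P(1)$. In particular $M_n=O_P(1)$, and the same holds for the integer that defines $\tilde Q_n$.

If $Q$ and $Q_0$ both satisfy (7), then (1) with $h=Q-Q_0$ gives
$$P_j\{\ell(Q-Q_0)\}^2\le4M^3n^{-1/2}.\tag{12}$$
Lemma 3(i), applied to $\{(\ell v)^2:\|v\|\le1\}$, now yields $\|\ell(Q_n-Q_0)\|_0=O_P(n^{-1/4})$.

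By (2), (12) and Lemma 3(i), the criterion (8) differs from $P_0[\frac12\omega_0(\ell h)^2-mh]$ by $O_P(n^{-1/4}\log^2n)$, uniformly over $\|h\|\le\log n$. By (3), the latter criterion equals $\frac12P_0[\omega_0(\ell h-\alpha_0)^2]$ up to a constant. Since $\alpha_0$ lies in the closure of $\ell\mathcal B$, we conclude that
$$\|\ell h_2-\alpha_0\|_0=o_P(1).\tag{13}$$

**Step 3: The initial residual.** From now on let $\omega=\omega(Q_n,Q_0)$. The residual of an empty chain is $r(v)=P_2[mv-\omega\,\ell h_2\,\ell v]$. We claim that
$$r\text{ is }(o_P(1),\ o_P(n^{-1/2}))\text{-small}.\tag{14}$$
By Step 2 we may assume that $Q_n,Q_0\in\mathcal Q_M$ for a fixed $M$. By (3),
$$r(v)=P_0[(\omega_0\alpha_0-\omega\,\ell h_2)\ell v]+(P_2-P_0)[\omega(\alpha_0-\ell h_2)\ell v]+(P_2-P_0)[mv-\omega\alpha_0\,\ell v].$$

The difference $\omega-\omega_0$ is bounded and tends to zero in $L^2(P_0)$. Truncating $\alpha_0$ shows that $\|(\omega-\omega_0)\alpha_0\|_0=o_P(1)$. With (13), the first term is therefore at most $o_P(1)\|\ell v\|_0$.

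Conditionally on $h_2$, Lemma 3(i) bounds the second term by $o_P(n^{-1/2})\|v\|$, uniformly over $\Omega_M$ and $v$.

For the third term, take $\|v\|=1$. The functions involved belong to a fixed Donsker class (see the Appendix).

- If $\|\ell v\|_0\ge n^{-1/4}$, the term is uniformly $O_P(n^{-1/2})$, and so at most $o_P(1)\|\ell v\|_0$.
- If $\|\ell v\|_0<n^{-1/4}$, the variances of these functions tend to zero uniformly, by (A3b) and truncation of $\alpha_0$. Asymptotic equicontinuity makes the term uniformly $o_P(n^{-1/2})$.

This proves (14).

**Step 4: A chain that follows $\omega$.** Fix a large $s$. Let $\mathcal A_{n,s}$ be the event on which

- $\mathcal E_k$ holds for all $s\le k\le K$;
- $\max(M_n,M_0)\le\log s$;
- $\|\ell h_2\|_0\le s$ and $P_2(\ell h_2)^2\le s$;
- $r$ is $(\epsilon_s/2,t_s/2)$-small.

Steps 1 to 3 give $\lim_{s\to\infty}\liminf_n\Pr(\mathcal A_{n,s})=1$. The rest of this step is deterministic and takes place on $\mathcal A_{n,s}$.

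No chain starting at $s$ is dropped. Indeed, (b) gives $\sum_{j\in J}P_j(\ell h_j)^2\le k$ at level $k$. By (A1), (2) and (4), the logarithm of the size of its net is then at most $C(k\log^2k/\delta_k)^p\le x_k/k^2$.

Start with the empty chain at level $s$. At each level $k<K$, choose a net point $\omega_k$ with $d_k(\omega,\omega_k)\le\delta_k$, and append the corresponding output $h_k$. Put $\omega_K=\omega$. We prove by induction that
$$r_k^{\omega_k}\text{ is }(\epsilon_k,\tau_k)\text{-small},\qquad s\le k\le K.\tag{15}$$
For $k=s$, statement (c) shows that $r_s^{\omega_s}-r$ is $(\epsilon_s/s^2,t_s/s)$-small, so (15) holds.

Suppose that (15) holds at level $k$, and write
$$\begin{aligned}r_{k+1}^{\omega_{k+1}}(v)={}&\{r_k^{\omega_k}(v)-P_0[\ell h_k\,\ell v]\}+P_0[(1-\eta_k\omega_{k+1})\,\ell h_k\,\ell v]\\&-\eta_k(P_k-P_0)[\omega_{k+1}\,\ell h_k\,\ell v]+\{r_k^{\omega_{k+1}}(v)-r_k^{\omega_k}(v)\}.\end{aligned}$$

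- The first term is $(\epsilon_k/k,\tau_k+t_k)$-small by (a).
- We have $0\le1-\eta_k\omega_{k+1}\le1-\eta_k^2$. By (a), the second term is $((1-\eta_k^2)(1+1/k)\epsilon_k,\,0)$-small.
- The third term is $(0,t_k)$-small by (b).
- Since $d_k\le d_{k+1}$, we have $d_k(\omega_k,\omega_{k+1})\le2\delta_k$. The fourth term is thus a sum of at most $k$ functionals covered by (c) at level $k+1$, with coefficients of size at most one. It is $(\epsilon_k/k,t_k)$-small.

The second components add up to $\tau_k+3t_k=\tau_{k+1}$. For large $k$, the first components add up to at most
$$(1-\eta_k^2+3/k)\,\epsilon_k\le\Big(1-\frac1{2\sqrt k}\Big)\epsilon_k\le\epsilon_{k+1}.$$
This proves (15).

**Step 5: Conclusion.** Let $v=Q_n-Q_0$ and $\bar\psi_n=P_2[mQ_0-S(Q_0,h_2)]$. By (1) and the definition of $r_K^\omega$, we have the exact identity
$$\psi_n^{(1)}-\bar\psi_n=r_K^\omega(v)+\sum_{k=s}^{K-1}\eta_kP_k[S(Q_n,h_k)-S(Q_0,h_k)].$$
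By (10) and (b), the $k$th summand is at most $2t_k$ in absolute value. By (15) and $\epsilon_K\le n^{-1/2}$, it follows that on $\mathcal A_{n,s}$,
$$\sqrt n\,|\psi_n^{(1)}-\bar\psi_n|\le\|\ell v\|_0+(8\log s+2)\sum_{k\ge s}e^{-\gamma\sqrt k}.$$
Letting $n\to\infty$ and then $s\to\infty$ gives $\psi_n^{(1)}-\bar\psi_n=o_P(n^{-1/2})$.

By (A2), $P_0S(Q_0,h_2)=0$, and by continuity $P_0D^*=0$. Hence
$$\bar\psi_n-\psi_0-P_2D^*=(P_2-P_0)[\rho'(\ell Q_0)(\alpha_0-\ell h_2)].$$
This is $o_P(n^{-1/2})$ by (13) and Chebyshev's inequality, conditionally on $h_2$.

Finally, $mQ_n-S(Q_n,h_2)$ differs from $D^*+\psi_0$ by
$$mv-\rho'(\ell Q_n)(\ell h_2-\alpha_0)-\omega\alpha_0\,\ell v.$$
Each term has empirical variance $o_P(1)$ under $P_2$. For the first, use (A3b) and the uniform law of large numbers. For the second, use (13) and Markov's inequality. For the third, use (12) and truncate $\alpha_0$. This proves the consistency of $\sigma_n^2$. □

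## 6 Efficiency under coarsening at random

### 6.1 The efficiency theorem

Let the full data $X\in[0,1]^d$ have density $f$ with respect to a known probability measure $\mu$. We describe a coarsening mechanism by the distribution $G$ that $O$ would have if $X$ had distribution $\mu$. Under coarsening at random, the corresponding conditional distribution $\ell_o$ of $X$ given $O=o$ does not depend on the mechanism (Gill et al., 1997). The model is therefore
$$dP_{f,G}=\ell f\,dG,\qquad G\in\mathcal G=\Big\{G:\int\ell_o\,dG(o)=\mu\Big\},$$
with $\ell$ known. We place no restriction on $G\in\mathcal G$.

The target is $\Psi(f)=\int\phi f\,d\mu$ for a known $\phi\in L^1(\mu)$. Let $\mathcal B=\{h:\|h\|_v<\infty,\ \mu h=0\}$. At $P_0=P_{f_0,G_0}$, the path $f_0+uh$ has score $\ell h/\ell f_0$. The efficiency bound when $G_0$ is *known* is thus
$$\sigma_0^2=\sup\{(\mu(\phi h))^2:h\in\mathcal B,\ \|\ell h/\ell f_0\|_0\le1\}.$$

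**Theorem 2** *For each $(\mu,\ell,\phi)$ there is an estimator $\Psi_n$ with the following property. Let $f_0$ be any cadlag density with $\|f_0\|_v<\infty$ and $\inf f_0>0$, and let $G_0\in\mathcal G$ be arbitrary. Then the following are equivalent.*

1. *$\sigma_0^2<\infty$.*
2. *Some estimator of $\Psi$ is regular at $P_0$ in the model in which $G_0$ is known.*
3. *$\Psi_n$ is regular and asymptotically efficient at $P_0$ in the model in which $G$ is unrestricted.*

*In that case $\sqrt n(\Psi_n-\Psi(f_0))\to N(0,\sigma_0^2)$ in distribution, and $\sigma_n^2\to\sigma_0^2$ in probability.*

**Proof:** Use the construction of Section 4 with $Q=f-1$, $\rho_o(u)=-\log(1+u)$, $I=(-1,\infty)$ and $dm_o=\phi\,d\mu$. Set $\Psi_n=\mu\phi+\psi_n$.

Assumption (A1) holds for the variation norm. Assumption (A2) holds because
$$P_0S(Q_0,h)=-G_0\,\ell h=-\mu h=0.$$
Part (b) of (A3) is automatic. Part (a) is equivalent to statement 1, since $\ell f_0$ is bounded above and away from zero.

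Assume statement 1. By Theorem 1, $\Psi_n$ is asymptotically linear with influence curve $D^*=\alpha_0/\ell f_0$. This function lies in the closure of the scores $\ell h/\ell f_0$, and (3) reads
$$\mu(\phi h)=P_0[D^*\,\ell h/\ell f_0].$$
So $D^*$ is the canonical gradient when $G_0$ is known, and $P_0(D^*)^2=\sigma_0^2$.

Now let $a$ be the score of a path $G_u$ in $\mathcal G$. Differentiating $G_u\,\ell h=\mu h$ gives $G_0[a\,\ell h]=0$ for all $h\in\mathcal B$. Hence $P_0[aD^*]=G_0[a\alpha_0]=0$, and $D^*$ is also the canonical gradient when $G$ is unrestricted. An asymptotically linear estimator with this influence curve is regular and efficient (van der Vaart, 1998, Lemma 25.23). This proves statement 3, which implies statement 2.

Assume statement 2, and take $h\in\mathcal B$ with $\|\ell h/\ell f_0\|_0\le1$. If the score vanishes, regularity forces $\mu(\phi h)=0$. Otherwise, apply Hájek's convolution theorem along the path $f_0+uh$. It shows that the limit law of the estimator has a normal convolution factor with variance at least $(\mu(\phi h))^2$. If these variances were unbounded, the limit law would give probability zero to every bounded interval. So statement 1 holds. □

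### 6.2 Examples: Missing and censored data

In these examples $\mu$ is a product measure and $f_0$ is as in Theorem 2.

**Non-monotone missingness:** We observe a random set $B$ of coordinates and their values $X_B$, where $\Pr(B=b\mid X)=g_b(X_b)$. The measure $\ell_o$ fixes the observed coordinates and draws the others from $\mu$. Let $\pi(X)$ be the probability of a complete observation. Then $\|\ell h/\ell f_0\|_0^2\ge\mu(\pi h^2/f_0)$, so that
$$\sigma_0^2\le E[\phi(X)^2/\pi(X)].$$
Thus $\Psi_n$ is efficient whenever this expectation is finite, for arbitrary measurable functions $g_b$.

**Multivariate right censoring:** We observe $\min(X_j,C_j)$ and $1\{X_j\le C_j\}$ for each $j$, with $C$ independent of $X$. Let the target be $\Pr(X>u)$, with inequalities read coordinatewise. When the law of $C$ is known, $1\{\min(X,C)>u\}/\Pr(C>u)$ is unbiased, which gives $\sigma_0^2\le1/\Pr(C>u)$. So $\Psi_n$ is efficient for every censoring law with $\Pr(C>u)>0$.

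**Interval censoring:** Inspections independent of $X$ locate it in a box, and $\ell_o$ is $\mu$ conditioned on that box. There may be no complete observations. The number and the joint law of the inspections are arbitrary, and $\Psi_n$ is efficient whenever $\sigma_0^2<\infty$.

### 6.3 Example: Average causal effect

Consider the example of van der Laan (2015), with $O=(W,A,Y)$, $W\in[0,1]^d$, and binary $A$ and $Y$. Let $\ell_o$ be the point mass at $(a,w)$, let $\rho_o(u)=(y-u)^2/2$, and let $mh(o)=h(1,w)-h(0,w)$. Suppose that $Q_0=E(Y\mid A,W)$ has finite variation norm, and that the treatment mechanism $g_0$ satisfies
$$E\{1/g_0(1\mid W)+1/g_0(0\mid W)\}<\infty.$$
Then (A3a) holds with $\alpha_0=(2A-1)/g_0(A\mid W)$. Part (b) holds because, for $\|h\|\le1$ and $c>0$,
$$E\,h(a,W)^2\le\Pr\{g_0(a\mid W)<c\}+\|\ell h\|_0^2/c.$$
Here $D^*$ is the usual efficient influence curve. Theorem 1 thus gives efficiency with no smoothness of $g_0$ and no truncation. This regression case is essentially the result of Hirshberg and Wager (2021).

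## 7 Discussion

For linear parameters of a density that has finite variation norm and is bounded away from zero, Theorem 2 determines exactly when efficient estimation from data coarsened at random is possible. It is possible as soon as regular estimation is possible with the mechanism known, and the same estimator serves for every mechanism. Smooth functions of finitely many such parameters follow by the delta method.

The exponent two in (A1) is the natural limit. For a mean with outcomes missing at random, Robins et al. (2009) show that the minimax rate is slower than $n^{-1/2}$ when the Hölder orders of the two nuisance functions sum to less than $d/2$. With an unrestricted mechanism, this rules out uniform root-$n$ estimation over Hölder balls with entropy exponent above two.

Our results have three limitations. They are pointwise in the data distribution, and we do not claim uniformity over all mechanisms. They cover linear targets and losses of the form $\rho_o(\ell Q)$, a narrower class than that of van der Laan (2015). Finally, the library of directions is far too large to compute, and $\psi_n$ is a one-step estimator rather than a substitution estimator. We leave open whether a practical targeted minimum loss based estimator can achieve the same guarantee.

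## Appendix

### A Empirical process results

Let $\mathbb P$ be the empirical measure of $N$ observations from $P_0$. Call a class $\mathcal Z$ *regular with envelope $H$* if $|z|\le H$ for all $z\in\mathcal Z$ and
$$\log N(\epsilon\|H\|_{L^2(\Lambda)},\mathcal Z,L^2(\Lambda))\le C\epsilon^{-p}$$
for all $0<\epsilon\le1$ and all finitely supported probability measures $\Lambda$. A regular class with $H\in L^2(P_0)$ is Donsker (van der Vaart and Wellner, 1996, Theorem 2.5.2).

Given a function $w$, apply (A1) to the measure $\int\ell_o\,w^2(o)\,d\Lambda(o)/\Lambda w^2$, and use $(\ell v)^2\le\ell(v^2)$. This shows that $\{w\,\ell v:\|v\|\le1\}$ is regular with envelope $|w|$. By (2), the class $\{\omega w\,\ell v:\omega\in\Omega_M,\|v\|\le1\}$ is regular with envelope $M^2|w|$. The constants do not depend on $w$ or $M$. In the same way, $\{mv:\|v\|\le1\}$ and $\{(\ell v)^2:\|v\|\le1\}$ are regular with constant envelopes.

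The first lemma is a standard local maximal inequality (Giné and Koltchinskii, 2006). We prove the form that we use.

**Lemma 3** *Let $\mathcal Z$ be regular with envelope $H$, and let $Z=\sup_{z\in\mathcal Z}|(\mathbb P-P_0)z|$.*

*(i) $EZ\le C\|H\|_0/\sqrt N$.*

*(ii) Suppose that $|z|\le b$ and $\|z\|_0\le\delta$ for all $z\in\mathcal Z$. Suppose also that $x\ge\max\{1,(\|H\|_0/\delta)^p\}$ and $b\le\delta\sqrt{N/x}$. Then $Z\le C\delta\sqrt{x/N}$ with probability at least $1-e^{-2x}$.*

**Proof:** Let $V=E\sup_z|N^{-1}\sum_i\xi_iz(O_i)|$ for independent random signs $\xi_i$, so that $EZ\le2V$. Put $\varsigma^2=\sup_z\mathbb Pz^2$. Dudley's entropy bound and Hölder's inequality give
$$V\le CN^{-1/2}\|H\|_0^{p/2}(E\varsigma^2)^{1/2-p/4}.$$
Since $\varsigma^2\le\mathbb PH^2$, this proves (i).

In case (ii), symmetrization and contraction give $E\varsigma^2\le\delta^2+8bV$. Writing $V=y\delta\sqrt{x/N}$, we obtain $y\le C(1+8y)^{1/2}$, so $y$ is bounded by a constant. By the inequality of Bousquet (2002), with probability at least $1-e^{-2x}$,
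$$Z\le2EZ+2\delta\sqrt{x/N}+Cbx/N.$$
The right side is at most $C\delta\sqrt{x/N}$. □

The second lemma allows the nets of Section 4.2 to be built from the data.

**Lemma 4** *Assume (A1) and (A2). Let $w\in L^2(P_0)$, $M\ge1$, $\delta>0$ and $x\ge\max\{1,(M^2\|w\|_0/\delta)^p\}$. With probability at least $1-2e^{-2x}$, the following holds for all $z=(\omega-\omega')w$ with $\omega,\omega'\in\Omega_M$ and $\mathbb Pz^2\le\delta^2$:*
$$v\mapsto\mathbb P[z\,\ell v]\quad\text{is }(2\delta,\ C\delta\sqrt{x/N})\text{-small}.$$

**Proof:** Let $b=c\delta\sqrt{N/x}$ for a small constant $c\in(0,1]$. Let $\bar z$ denote $z$ truncated to $[-b,b]$. With $z$ ranging over all functions $(\omega-\omega')w$, consider the classes
$$\{(\theta\bar z)^2/b:0\le\theta\le1,\ \|\theta\bar z\|_0\le2\delta\},\qquad\{\bar z\,\ell v:\|\bar z\|_0\le2\delta,\ \|v\|\le1\}.$$
Truncation is $1$-Lipschitz, and $u\mapsto u^2/b$ is $2$-Lipschitz on $[-b,b]$. So both classes are regular with envelope $M^2|w|$, with constants that do not depend on $c$. Their members are bounded by $b$ and have norm at most $2\delta$.

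By Lemma 3(ii), with probability at least $1-2e^{-2x}$, the supremum of $|\mathbb P-P_0|$ over both classes is at most $C_1\delta\sqrt{x/N}$. Choose $c\le1/C_1$, and work on this event.

Let $\mathbb Pz^2\le\delta^2$. If $\|\bar z\|_0>2\delta$, choose $\theta<1$ with $\|\theta\bar z\|_0=2\delta$. The bound for the first class then gives $\mathbb P(\theta\bar z)^2\ge4\delta^2-\delta^2$, a contradiction. Hence $\|\bar z\|_0\le2\delta$.

Moreover, $\mathbb P|z-\bar z|\le\mathbb Pz^2/b\le\delta^2/b$. For $\|v\|=1$, the bound for the second class now gives
$$|\mathbb P[z\,\ell v]|\le2\delta\|\ell v\|_0+(C_1+1/c)\,\delta\sqrt{x/N}.$$
The result follows by homogeneity in $v$. □
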